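# Iterating the Correction of Projection Estimates of Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maronna and Yohai correct their median projection estimate of regression by one median of slopes, taken along the direction where this median is largest. Under point mass contamination the correction halves the maximum bias. We ask what happens when it is repeated. Consider the standard normal model with $p\ge2$ carriers, no intercept and unnormalized projections, and put $\phi=\pi\varepsilon/(2(1-\varepsilon))$. We prove that, from any starting point, the limiting maximum bias of the iteration over the full $\varepsilon$-contamination neighborhood is exactly $\tan3\phi$, with breakdown point $1/4$. We also find the exact curve for every fixed fraction of the step. With vanishing, nonsummable steps it becomes $\tan2\phi$, with breakdown point $1/3$. The once-corrected estimate has maximum bias exactly $\tan\phi\,(5+4\sin^2\phi)^{1/2}$. For every $0<\varepsilon<1/2$ this exceeds the value $2\tan\phi$ of the uncorrected estimate. These values remain lower bounds for the affine equivariant versions based on weakly continuous scales. Choosing the direction by a sign correlation gives an affine equivariant iteration, requiring no scale estimate, whose limiting maximum bias at normal models is again $\tan3\phi$.

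*Key words and phrases.* Maximum bias, breakdown point, median of slopes, projection estimates.

**1. Introduction.** The maximum asymptotic bias records how far a fraction $\varepsilon$ of outliers can move an estimate. It has been computed in two ways:

1. *Over the full neighborhood*, where the outliers have an arbitrary distribution.
2. *Over point masses*, where all outliers coincide. This is easier, and for many estimates it gives the same answer.

Martin, Yohai and Zamar (1989) showed that the median of slopes has minimax bias for regression through the origin on one carrier. At the normal model its maximum bias is

$$K=\tan\phi,\qquad \phi=\frac{\pi\varepsilon}{2(1-\varepsilon)}.\tag{1.1}$$

Maronna and Yohai (1993), hereafter MY, proved that $K$ is a lower bound for equivariant estimates in every dimension. Their median projection (MP) estimate minimizes the largest median of slopes of the residuals on a projection of the carriers. Without scale normalization its maximum bias is $2K$. They then removed this largest slope by one further univariate regression. The resulting corrected (CMP) estimate has maximum bias $K$ over point masses. Its bias over the full neighborhood was left undetermined.

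Adrover, Maronna and Yohai (2002) related the MP-estimate to the deepest regression of Rousseeuw and Hubert (1999), and Zuo (2021) studied it as a depth median. Adrover and Yohai (2010) proposed a modified projection estimate of location which attains the corresponding lower bound over point masses. We know of no exact result for the CMP-estimate beyond point masses.

The correction can be applied to any vector of coefficients, so the CMP-estimate is the first step of an iteration. In this article we determine the bias of that iteration. For the normal model with $p\ge2$ and no scale normalization, there are two conclusions.

First, the iteration is robust by itself. For $\varepsilon<1/4$ it brings any starting point within $\tan3\phi$ of the true parameter, up to a geometrically decreasing term. Hence a bias of order $\varepsilon$, free of the dimension, requires neither a robust start nor a minimization over coefficient vectors.

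Second, the correction harms the MP-estimate. The value $\tan3\phi$ is exact for every start, and the iteration breaks down at $\varepsilon=1/4$. Even one correction raises the maximum bias from $2K$ to a value between $\sqrt5K$ and $3K$, however ties are resolved.

The iteration is a robust analogue of the relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954). Our upper bound adapts the usual one-step inequality for that method; see Lemma 1 of Haddock and Needell (2019) for inconsistent systems. Here the errors grow with the distance from the solution, which causes breakdown. The lower bounds need separate arguments, because a single contaminating distribution must produce the errors at all points and in all directions. Sweeps with medians along coordinate directions were used by Andrews (1974) and by Van Aelst, Rousseeuw, Hubert and Struyf (2002). Rousseeuw and Croux (1994) showed that iteration can increase the bias of M-estimates.

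Section 2 contains the definitions. Section 3 treats the iteration and Section 4 the CMP-estimate. Section 5 deals with affine equivariance and Section 6 with samples. Section 7 gives numerical values. The least favorable contaminations are constructed in the Appendix.

**2. Target model and definitions.** Let $y=\theta'x+u$, where $x\in\mathbb R^p$, $p\ge2$, and $u$ is independent of $x$. All our procedures are regression equivariant, so we take $\theta=0$. Unless otherwise stated, the distribution $H_0$ of $(y,x)$ is $N(0,I)$. For $0<\varepsilon<1/2$, let $\mathcal V_\varepsilon$ be the set of distributions $H=(1-\varepsilon)H_0+\varepsilon H_1$ with $H_1$ arbitrary. These sets increase with $\varepsilon$.

The maximum bias of a functional $T$ is $\sup\{\|T(H)\|:H\in\mathcal V_\varepsilon\}$. Its derivative at $\varepsilon=0$ is the sensitivity $\gamma^*$. The breakdown point is the infimum of the values of $\varepsilon$ at which it is infinite.

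For a unit vector $\lambda$, let $z=(y-\alpha'x)/\lambda'x$ be the *slope*, defined when $\lambda'x\neq0$. Put

$$t(\alpha,\lambda)=\operatorname{median}_H(z\mid\lambda'x\ne0),\qquad C(\alpha)=\sup_{\|\lambda\|=1}t(\alpha,\lambda).$$

Since $t$ is odd in $\lambda$, $C$ is also the supremum of $|t|$. We call $(\lambda,t)$ a *correction at* $\alpha$ if there are unit vectors $\lambda_j\to\lambda$ with $t(\alpha,\lambda_j)\to t=C(\alpha)$. This allows for suprema which are not attained.

Given $\alpha$ and $\lambda$, we write

$$r=\|\alpha\|,\quad a=\alpha'\lambda,\quad v=(r^2-a^2)^{1/2},\quad \sigma=(1+v^2)^{1/2},$$

$$R=(1+r^2)^{1/2},\quad\psi=\arctan r,\quad\zeta=\arcsin(-a/R),$$

so that $\sigma=R\cos\zeta$. For $|m|\le1$ define

$$V(\alpha,\lambda,m)=-a+\sigma\tan(m\phi).$$

LEMMA 2.1. *Let $m(c)=H_1\{\lambda'x\ne0,\ z\ge c\}-H_1\{\lambda'x\ne0,\ z<c\}$. Then $t(\alpha,\lambda)\ge c$ if and only if $c\le V(\alpha,\lambda,m(c))$.*

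PROOF. Under $H_0$, the variable $(z+a)/\sigma$ is standard Cauchy. Thus the median under $H$ is unique, and it is at least $c$ exactly when $H\{z\ge c\}\ge H\{z<c\}$. This inequality reads

$$\varepsilon m(c)\ge(1-\varepsilon)\frac2\pi\arctan\frac{c+a}\sigma.\qquad\square$$

Since $|m(c)|\le1$, the lemma gives

$$|t(\alpha,\lambda)+a|\le K\sigma.\tag{2.1}$$

By continuity of $a$ and $\sigma$, every correction satisfies (2.1) too. Taking $\lambda=-\alpha/r$, and then $\alpha=0$, we obtain

$$C(\alpha)\ge r-K,\qquad C(0)\le K.\tag{2.2}$$

**3. Iterated corrections.**

3.1. *Definition.* Starting from an arbitrary $\alpha_0$, let

$$\alpha_{k+1}=\alpha_k+\omega_kt_k\lambda_k,\tag{3.1}$$

where $(\lambda_k,t_k)$ is any correction at $\alpha_k$ and $0<\omega_k\le1$. For $0<\omega\le1$, we call (3.1) an *$\omega$-sequence* if all $\omega_k=\omega$. We call it a *$0$-sequence* if $\omega_k\to0$ and $\sum\omega_k=\infty$. The correction of MY has $\omega=1$.

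The sequence need not converge. Writing $r_k=\|\alpha_k\|$, we define its *limiting maximum bias* as $\sup_{H\in\mathcal V_\varepsilon}\limsup_k r_k$.

3.2. *Maximum bias.* Put

$$B_\omega=K\Big(1+\frac2{2\cos2\phi-\omega}\Big)=\tan\Big(2\phi+\arctan\frac{\omega K}{2-\omega}\Big)\tag{3.2}$$

if $2\cos2\phi>\omega$, and $B_\omega=\infty$ otherwise. The two expressions agree by the addition formula for the tangent. In particular, $B_1=\tan3\phi$ for $\varepsilon<1/4$ and $B_0=\tan2\phi$ for $\varepsilon<1/3$, and both are infinite beyond these ranges.

THEOREM 3.1. *Let $p\ge2$, $0<\varepsilon<1/2$ and $0\le\omega\le1$.*

(a) *For every $H\in\mathcal V_\varepsilon$, every $\omega$-sequence satisfies $\limsup r_k\le B_\omega$.*

(b) *For every $\rho<B_\omega$ there is $H\in\mathcal V_\varepsilon$ under which every $\omega$-sequence satisfies $\limsup r_k\ge\rho$.*

*Thus the limiting maximum bias is $B_\omega$, for every choice of the starting point and every rule for ties.*

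Part (b) is proved in the Appendix. For part (a) we need the following lemma. Define

$$Q_\omega(t)=K^2+2(1+\omega)Kt+(1-2\omega\cos2\phi+\omega^2)t^2,$$

which is increasing for $t\ge0$.

LEMMA 3.1. *If $(\lambda,t)$ is a correction at $\alpha$ and $\omega\ge0$, then*

$$\|\alpha+\omega t\lambda\|^2\le r^2+\omega t\{2K-(2\cos2\phi-\omega)t\}\le Q_\omega(t).\tag{3.3}$$

PROOF. By (2.2), $r\le t+K$. Replacing $r$ by $t+K$ in the middle term gives $Q_\omega(t)$, which proves the second inequality.

The left side equals $r^2+2\omega ta+\omega^2t^2$, so it remains to show that $a\le K-t\cos2\phi$. This is clear if $a+t\le0$. Otherwise (2.1) yields

$$(a+t)^2\le K^2\{1+(t+K)^2-a^2\}.$$

The roots of the corresponding quadratic equation in $a$ are $-(t+K)$ and $K-t\cos2\phi$, and $a$ lies between them. $\square$

PROOF OF THEOREM 3.1(a). Assume $B_\omega<\infty$. Take $\bar\omega=\omega$ if $\omega>0$, and a small $\bar\omega>0$ if $\omega=0$. After discarding finitely many terms, $\omega_k\le\bar\omega$. Put $t^*=2K/(2\cos2\phi-\bar\omega)$, so that $B_{\bar\omega}=K+t^*$.

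If $t_k\ge t^*$, then (3.3) gives $r_{k+1}\le r_k$. If $t_k\le t^*$, it gives $r_{k+1}^2\le Q_{\omega_k}(t^*)\le B_{\bar\omega}^2$. Hence

$$r_{k+1}\le\max(r_k,B_{\bar\omega}).\tag{3.4}$$

Let $\delta>0$. If $r_k\ge B_{\bar\omega}+\delta$, then $t_k\ge t^*+\delta$ by (2.2), and so $r_{k+1}^2\le r_k^2-2K\delta\omega_k$. Since $\sum\omega_k=\infty$, the sequence enters the ball of radius $B_{\bar\omega}+\delta$. By (3.4) it stays there. Now let $\delta\to0$ and, if $\omega=0$, let $\bar\omega\to0$. $\square$

For full steps the effect of the start disappears geometrically. Put $\Psi(r)=Q_1(r-K)^{1/2}$ for $r\ge K$. Direct calculation gives

$$1+\Psi(r)^2=\{\sec\phi+2(r-K)\sin\phi\}^2=\frac{R^2\cos^2(\psi-2\phi)}{\cos^2\phi}.\tag{3.5}$$

THEOREM 3.2. *Let $\varepsilon<1/4$ and $q=2\sin\phi/\sin3\phi$. Then $q<1$, and for $H\in\mathcal V_\varepsilon$ every $1$-sequence satisfies*

$$r_{k+1}\le\Psi(\max(r_k,\tan3\phi)),\qquad r_k\le\tan3\phi+q^kr_0.\tag{3.6}$$

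PROOF. We have $\Psi(B_1)=B_1$, so for $r_k\le B_1$ the first inequality is (3.4). For $r_k>B_1$, the middle term of (3.3) decreases in $t\ge r_k-K$, and its value at $t=r_k-K$ is $\Psi(r_k)^2$.

By (3.5), $\Psi$ is increasing and concave, with $\Psi'(B_1)=q=2/(3-4\sin^2\phi)<1$. The second inequality follows by induction. $\square$

REMARK 3.1. The proof of Theorem 3.1(b) shows that the limiting maximum bias is at least $B_0$ whenever $\sum\omega_k=\infty$, even if the $\omega_k$ depend on $H$. No such choice of steps gives a breakdown point above $1/3$.

REMARK 3.2. One may instead report the iterate with the shortest correction among $\alpha_0,\dots,\alpha_k$. By (2.2), its norm is at most $K+\min_{j\le k}t_j$. Since $t_0\le r_0+K(1+r_0^2)^{1/2}$, its bias is bounded whenever that of the start is. Also, (3.3) implies $\liminf t_k\le B_\omega-K$. So Theorem 3.1(a) holds for this rule as well, although part (b) does not apply to it.

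3.3. *Other central models.* The guarantee of a breakdown point of at least $1/4$ does not depend on normality, and the maximization over directions may be approximate.

Suppose that $x$ is spherical with $P(x=0)=0$, and that $u$ has a symmetric density, strictly decreasing in $|u|$. Let $K(v)$ be the $1/(2(1-\varepsilon))$ quantile of $(u+vx_2)/x_1$. This function is continuous, and it is increasing by Lemma A.2 of MY. Put $L(v)=\{v^2+K(v)^2\}^{1/2}$.

THEOREM 3.3. *Under this central model, let $H\in\mathcal V_\varepsilon$, $\kappa\ge1$ and $2\kappa\sin\phi<1$. Let $\alpha_{k+1}=\alpha_k+t_k\lambda_k$, where $(\lambda_k,t_k)$ belongs to the closure of the graph of $t(\alpha_k,\cdot)$ and $t_k\ge C(\alpha_k)/\kappa$. Then*

$$v^*=\max\{v\ge0:L(v)\le K(0)+2\kappa K(v)\}$$

*is finite, and $\limsup r_k\le L(v^*)$.*

PROOF. The ratio $x_2/x_1$ is standard Cauchy. Thus $K(v)/v\to\tan\phi$ and $L(v)/v\to\sec\phi$ as $v\to\infty$, which gives $v^*<\infty$.

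Under $H_0$, $z+a$ is distributed as $(u+vx_2)/x_1$. Therefore (2.1) becomes $|t+a|\le K(v)$. At each step the new norm $r_+$ and the old norm $r$ satisfy

$$r_+\le L(v),\qquad r-K(0)\le\kappa\{|a|+K(v)\}.\tag{3.7}$$

Suppose that $r\le L(v)$, that is, $|a|\le K(v)$. Since $(v^2+a^2)^{1/2}-\kappa|a|$ is nonincreasing in $|a|$,

$$L(v)-\kappa K(v)\le r-\kappa|a|\le K(0)+\kappa K(v),$$

and so $v\le v^*$. It follows that $r_+\le\max(r,L(v^*))$ at every step.

If $r_k>L(v^*)$ for all $k$, then $r_k$ decreases to a limit $r$. At a limit point of $(a_k,v_k)$, (3.7) holds with $r_+=r$. The same argument then gives $r\le L(v^*)$. $\square$

**4. The maximum bias of the CMP-estimate.** Let $T_0(H)$ minimize $C$, let $(\lambda,t)$ be a correction at $T_0(H)$, and put

$$T_\omega(H)=T_0(H)+\omega t\lambda.$$

Then $T_0$ and $T_1$ are the versions of the MP- and CMP-estimates considered in Theorem 4.1 of MY. Their maximum bias is taken over those $H$ for which $C$ attains its minimum.

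THEOREM 4.1. *Let $p\ge2$, $0<\varepsilon<1/2$ and $0\le\omega\le1$. For every rule for ties, the maximum bias of $T_\omega$ is*

$$K(4+4\omega\sin^2\phi+\omega^2)^{1/2}.$$

*In particular, that of the CMP-estimate is $K(5+4\sin^2\phi)^{1/2}$.*

PROOF. By (2.2), $t=C(T_0)\le C(0)\le K$. Lemma 3.1 gives

$$\|T_\omega\|^2\le Q_\omega(K)=K^2(4+4\omega\sin^2\phi+\omega^2).$$

The matching lower bound is proved in the Appendix. $\square$

Thus every positive fraction of the correction increases the maximum bias. Point masses understate the bias of the CMP-estimate by a factor which grows from $\sqrt5$ to $3$ as $\varepsilon$ goes from $0$ to $1/2$.

**5. Affine equivariant versions.**

5.1. *Normalization by a scale.* The P1- and P2-versions of MY maximize $t(\alpha,\lambda)s_H(\lambda)$ in place of $t(\alpha,\lambda)$. Here $s_H(\lambda)$ is either a scale functional $s$ of $\lambda'x$, or $(\lambda'S\lambda)^{1/2}$ for an affine equivariant scatter functional $S$ of $x$. Corrections are defined as before, by limits along maximizing sequences. We assume:

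(A) For each $0\le\varepsilon<1/2$, the functional $s$ (or $S$) is weakly continuous and positive (or positive definite) at $(1-\varepsilon)N+\varepsilon\delta_0$, where $N$ is the standard normal distribution on $\mathbb R$ (or $\mathbb R^p$).

The median of absolute values satisfies (A).

THEOREM 5.1. *Under* (A), *the P1- and P2-versions have the following properties.*

(a) *The values in Theorems 3.1 and 4.1 are lower bounds for the corresponding maximum biases.*

(b) *The sensitivity is $\sqrt5\,\pi/2$ for the CMP-estimate, and $3\pi/2$ for the iteration with $\omega=1$.*

PROOF. Let $\kappa_H=\sup_\lambda s_H(\lambda)/\inf_\lambda s_H(\lambda)$. Every weighted correction has $t\ge C(\alpha)/\kappa_H$. By (A) and sphericity, $\kappa_H\to1$ whenever the distribution of $x$ tends weakly to $(1-\varepsilon)N+\varepsilon\delta_0$.

(a) Multiply the outliers $(y,x)$ by a small positive constant. This changes no slope, and it makes $\kappa_H$ as close to 1 as we wish. Both constructions in the Appendix are limiting arguments which require only $t/C(\alpha)\to1$. In the second one, the minimum of $C$ is separated from all its other values by a gap which does not vanish in the limit. Hence the weighted criterion has the same minimizer.

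(b) Let $\kappa$ be the supremum of $\kappa_H$ over $\mathcal V_\varepsilon$, so that $\kappa\to1$ as $\varepsilon\to0$. The weighted MP-estimate has $C\le\kappa K$, and hence $r\le(1+\kappa)K$. By (2.1), its corrected value has squared norm at most

$$r^2+K^2(1+r^2)\le5K^2(1+o(1)).$$

For the iteration we use Theorem 3.3. At the normal model $K(v)=\sin\phi\,\{1+L(v)^2\}^{1/2}$, and therefore

$$L(v^*)\le\frac{K+2\kappa\sin\phi}{1-2\kappa\sin\phi}=3K(1+o(1)).$$

Since $K\sim\pi\varepsilon/2$, these bounds and part (a) prove (b). $\square$

5.2. *A version without scale.* The scale can be avoided by choosing $\lambda$ to maximize the sign correlation

$$D(\alpha,\lambda)=E_H\{\operatorname{sign}(y-\alpha'x)\operatorname{sign}(\lambda'x)\}.$$

A *sign correction* is a limit of $(\lambda_j,t(\alpha,\lambda_j))$ along a maximizing sequence for $D(\alpha,\cdot)$. Since $D$ does not depend on the length of $\lambda$, the set of corrected points $\alpha+t\lambda$ is regression, scale and affine equivariant.

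THEOREM 5.2. *Let $p\ge2$, $x\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and $u\sim N(0,\sigma_u^2)$. Measure the error by $\|\Sigma^{1/2}(\alpha-\theta)\|/\sigma_u$. For every start and every rule for ties, the iteration of full sign corrections has limiting maximum bias $\tan3\phi$ if $\varepsilon<1/4$, and $\infty$ if $1/4\le\varepsilon<1/2$. For $\varepsilon<1/4$ it satisfies* (3.6).

PROOF. By equivariance we may take $H_0=N(0,I)$. Under $H_0$, the correlation between $y-\alpha'x$ and $\lambda'x$ is $\sin\zeta$, so their sign correlation is $2\zeta/\pi$. Hence

$$\Big|\frac{\pi D(\alpha,\lambda)}{2(1-\varepsilon)}-\zeta\Big|\le\phi.\tag{5.1}$$

The largest value of $\zeta$ is $\psi$, so a sign correction has $\zeta\ge\psi-2\phi$. By (2.1),

$$1+r_+^2=\sigma^2+(a+t)^2\le R^2\cos^2\zeta/\cos^2\phi.$$

If $\psi\ge2\phi$, then (3.5) gives $r_+\le\Psi(r)$. If $\psi\le2\phi<\pi/2$, then $R\le\sec2\phi$ gives $r_+\le\Psi(\tan2\phi)$. This proves (3.6). The lower bound is proved in the Appendix. $\square$

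REMARK 5.1. At continuous distributions, a minimizer of $\sup_\lambda D$ is a deepest regression. By (5.1), its bias is at most $\tan2\phi$ for $\varepsilon<1/3$. Its breakdown point is $1/3$ [Van Aelst and Rousseeuw (2000)]. Theorem 5.2 gives the bias when this minimization is replaced by successive corrections.

**6. Rate of convergence.** We now compute the corrections from the empirical distribution $H_n$ of $n$ independent observations with distribution $H\in\mathcal V_\varepsilon$. Here $\varepsilon=0$ is allowed.

THEOREM 6.1. *There is an absolute constant $c_0$ with the following property. Let $b>0$, and suppose that*

$$\phi_n=\phi+c_0\{(p+b)/n\}^{1/2}<\pi/6.$$

*With probability at least $1-e^{-b}$, all sequences of full corrections, and all sequences of full sign corrections, satisfy* (3.6) *with $\phi$ replaced by $\phi_n$ throughout.*

*In particular, if $H=H_0$, $p$ is fixed and $r_0=O_P(1)$, then $r_k=O_P(n^{-1/2})$ for $k\ge\log_2\log n$.*

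PROOF. The sets $\{(y-\alpha'x)\lambda'x>0\}$ are unions of two intersections of two halfspaces. They form a class of VC dimension $O(p)$. By the Vapnik–Chervonenkis and bounded differences inequalities [Devroye and Lugosi (2001), Chapters 2–4], with probability at least $1-e^{-b}$ the supremum of $|H_n-H|$ on this class is at most an absolute constant times $\{(p+b)/n\}^{1/2}$. On this event the empirical sign correlation $D_n$ satisfies (5.1) with $\phi_n$, for a suitable $c_0\ge1$.

Now $D_n(\alpha+c\lambda,\lambda)=H_n\{z>c\}-H_n\{z<c\}$. This is nonnegative for $c$ below the sample median, and nonpositive for $c$ above it. The angle $\zeta$ at $\alpha+c\lambda$ is $-\arctan\{(a+c)/\sigma\}$. Hence (2.1) holds with $K_n=\tan\phi_n$. The proofs of (3.6) used only (2.1) and (5.1), so the first assertion follows.

For the second, fix $b$. For large $n$, $\tan3\phi_n\le8K_n$. For $8K_n\le r\le1/K_n$ we have

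$$\Psi(r)^2\le4K_nr+4K_n^2r^2\le8K_nr.$$

Put $\rho_k=\max(1,r_k/(8K_n))$. With probability tending to one, $r_0\le1/K_n$. In that case $\rho_0\le n$ and, on the event above, $\rho_{k+1}\le\rho_k^{1/2}$. Thus $\rho_k\le e$ once $2^k\ge\log n$. $\square$

**7. Numerical comparison.** Table 1 evaluates Theorems 3.1 and 4.1. The row for least median of squares (LMS) is taken from Table 1 of MY.

TABLE 1. *Maximum biases over the full neighborhood at the normal model*

| Estimate | $\gamma^*$ | $\varepsilon=0.05$ | $0.10$ | $0.15$ | $0.20$ | Breakdown |
|---|---|---|---|---|---|---|
| Lower bound $K$ | 1.57 | 0.083 | 0.176 | 0.285 | 0.414 | |
| MP | 3.14 | 0.166 | 0.353 | 0.569 | 0.828 | 0.500 |
| CMP | 3.51 | 0.186 | 0.399 | 0.655 | 0.979 | 0.500 |
| Iterated, $\omega_k\to0$ | 3.14 | 0.167 | 0.364 | 0.619 | 1.000 | 0.333 |
| Iterated, $\omega=1/2$ | 3.67 | 0.195 | 0.432 | 0.759 | 1.320 | 0.296 |
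| Iterated, $\omega=1$ | 4.71 | 0.253 | 0.577 | 1.097 | 2.414 | 0.250 |
| LMS | $\infty$ | 0.53 | 0.83 | 1.07 | 1.52 | 0.500 |

The sensitivity 1.57 which MY report for the CMP-estimate refers to point masses. The value 3.51 over the full neighborhood exceeds those they list for the minimax GM-estimate with $p\le6$. On the other hand, at $\varepsilon=0.05$ and $0.10$ the full iteration has smaller bias than LMS, from any start and in any dimension.

We have not determined the exact bias after a fixed number $k\ge2$ of corrections, nor the exact curves of the P1- and P2-versions. Each correction still requires a search over directions, so Theorem 6.1 bounds the number of searches and not the computing time.

## APPENDIX

**A.1. Lower bounds in Theorems 3.1 and 5.2.** The outliers will form a tight cluster. It makes the iterates jump back and forth across an axis, while each jump moves them slightly outward along that axis.

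If $B_\omega=\infty$, decrease $\varepsilon$ until $\rho<B_\omega<\infty$. We may thus assume $2\cos2\phi>\omega$, and in particular $K<1$.

For $0<\eta\le1$, let $H_1$ be the distribution of

$$y=M,\qquad x=e_1+\eta\xi,$$

where $\xi$ is uniform on the unit ball. Take $M$ so large that $(M-2\rho)/2>\rho+K(1+\rho^2)^{1/2}$. In this subsection $\lambda_1$ denotes the first coordinate of $\lambda$.

For $\|\alpha\|\le\rho$, an outlying slope has the sign of $\lambda'x$ and absolute value at least $(M-2\rho)/2$. Lemma 2.1 therefore gives

$$t(\alpha,\lambda)=V(\alpha,\lambda,m),\qquad m=\Gamma(\lambda_1/\eta),\tag{A.1}$$

where $\Gamma(c)=E\operatorname{sign}(c+\xi_1)$. The function $\Gamma$ is odd and continuous, and increases from $-1$ to $1$ on $[-1,1]$. Put

$$\mathcal G=\{(\lambda,m):\|\lambda\|=1,\ |m|\le1,\ m\lambda_1=|\lambda_1|\}.$$

As $\eta\to0$, every limit of pairs $(\lambda,\Gamma(\lambda_1/\eta))$ belongs to $\mathcal G$. Conversely, every element of $\mathcal G$ is such a limit, along any sequence $\eta\to0$.

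It follows that any limit of corrections, taken at points of the ball converging to $\alpha$, maximizes $V(\alpha,\cdot,\cdot)$ on $\mathcal G$ and has $t=V(\alpha,\lambda,m)$. We call such a maximizer a *limit correction*. The conclusion also holds for approximate corrections with $t/C(\alpha)\to1$.

Write $\alpha=de_1+w$, with $w\perp e_1$ and $h=\|w\|$. Let

$$g=h(1+d^2)^{-1/2}\ \text{ if }d>0,\qquad g=r\ \text{ if }d\le0.$$

The subscript $+$ refers to $\alpha_+=\alpha+\omega t\lambda$.

LEMMA A.1. *Let $K<1$ and $0<\omega\le1$. Every limit correction has $t\ge K$. If $g>\cot\phi$, it is of type*

(I) *$m=1$ and $R_+^2=\{(1-\omega)^2+\omega^2K^2\}R^2$.*

*If $g\le\cot\phi$, then $g_+\le\cot\phi$, and it is of one of the following types:*

(II) *$m=1$, $d\le0$ and $d_+\le K$.*

(III) *$m=1$, $d_+=d>0$ and $g_+=|(1-\omega)g-\omega K|$.*

(IV) *$m=-1$, $d\ge2K$, $d_+<d$ and $\psi\ge2\phi+\arctan g$.*

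PROOF. A maximizer with $\lambda_1\ge0$ has $m=1$, since $V$ increases in $m$. In that case

$$V=R\sin(\zeta+\phi)/\cos\phi.$$

On the hemisphere $\lambda_1\ge0$, the values of $\zeta$ form an interval which contains 0 and has maximum $\zeta^*=\arctan g$. Taking $\zeta=0$ shows that $t\ge K$.

If $\lambda_1<0$, then $V=-a-K\sigma\le r-K$, with equality only for $\alpha=-r\lambda$. The direction $-\alpha/r$ always gives at least $r-K$. So a maximizer with $\lambda_1<0$ has $\lambda=-\alpha/r$, $d>0$ and $t=r-K$.

Suppose $g>\cot\phi$. The maximum is then $R/\cos\phi$, attained at $\zeta=\pi/2-\phi$. Substituting $a=-R\cos\phi$ into $R_+^2=R^2+2\omega ta+\omega^2t^2$ gives (I).

Suppose $g\le\cot\phi$. A maximizer with $\lambda_1\ge0$ must have $\zeta=\zeta^*$. If $d\le0$, this means $\alpha=-r\lambda$ and $\alpha_+=(1-\omega)\alpha+\omega K\lambda$, which gives (II). If $d>0$, it means $\lambda_1=0$, $w=-h\lambda$ and $t=h+K(1+d^2)^{1/2}$, which gives (III). In both cases $g_+\le\max(g,K)\le\cot\phi$.

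Finally, a maximizer with $\lambda_1<0$ requires

$$r-K\ge h+K(1+d^2)^{1/2}.\tag{A.2}$$

This is $\sin(\psi-\phi)\ge\sin(\zeta^*+\phi)$, with both angles in $(-\pi/2,\pi/2]$. Hence $\psi\ge2\phi+\zeta^*$. Since $r\le d+h$, (A.2) also gives $d\ge2K$. Here $\alpha_+$ is a multiple of $\alpha$ by a factor in $(0,1)$, so $d_+<d$ and $g_+\le g$. $\square$

PROOF OF THEOREM 3.1(b). By Lemma A.1 and compactness, for small $\eta$ every correction in the ball $\|\alpha\|\le\rho$ has $t\ge K/2$. A step with $m\ge1/2$ therefore increases $d$ by at least $c_1\eta\omega_k$, where $c_1=K\Gamma^{-1}(1/2)/2>0$.

First let $\rho<\tan2\phi$. Type (IV) cannot occur in the ball, so for small $\eta$ every correction there has $m\ge1/2$. If $\sum\omega_k=\infty$, no sequence can remain in the ball from some point on. This proves the case $\omega=0$, and also Remark 3.1.

Now let $\omega>0$. Suppose that, for some $\eta_j\to0$, there are $\omega$-sequences $(\alpha^j_k)_{k\ge0}$ which remain in the ball. Let $d^j=\limsup_kd^j_k$ and $\delta_j=c_1\eta_j\omega/2$. Choose $k_j\ge j$ so that

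$$d^j_{k_j}>d^j-\delta_j,\qquad d^j_k<d^j+\delta_j\quad\text{for all }k\ge k_j-j.$$

For large $j$, the step at time $k_j$ must have $m<1/2$.

By a diagonal argument we may assume that, for each $i\ge0$, the points $\alpha^j_{k_j-i}$ and their corrections converge. We obtain a bounded sequence $(\bar\alpha_{-i})_{i\ge0}$ linked by limit corrections, with $\bar d_{-i}\le\bar d_0$ for all $i$. The correction at $\bar\alpha_0$ is of type (IV), so $\bar d_0\ge2K$.

No step of this sequence is of type (I). Indeed, types (II)–(IV) lead to $g_+\le\cot\phi$, so all steps before a step of type (I) would also be of type (I). Since $(1-\omega)^2+\omega^2K^2<1$, the sequence would be unbounded in the past.

A step ending at first coordinate $\bar d_0$ is not of type (II), because $\bar d_0>K$. It is not of type (IV), because it would then start above $\bar d_0$. By induction, all steps before time 0 are of type (III).

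The map $g\mapsto|(1-\omega)g-\omega K|$ is a contraction with fixed point $\omega K/(2-\omega)$. Since the $\bar g_{-i}$ are bounded, $\bar g_0$ equals this fixed point. By (IV) and (3.2), $\|\bar\alpha_0\|\ge B_\omega>\rho$, which is a contradiction. $\square$

PROOF OF THE LOWER BOUND IN THEOREM 5.2. Under the same contamination, $D$ is a positive constant times $\zeta+\phi\Gamma(\lambda_1/\eta)$ in the ball. Limits of sign corrections thus maximize $\zeta+m\phi$ on $\mathcal G$, and they have $t=V$ by (A.1).

A maximizer with $\lambda_1\ge0$ has $m=1$ and $\zeta=\zeta^*$, and gives type (II) or (III). A maximizer with $\lambda_1<0$ has $\lambda=-\alpha/r$ and $\psi-\phi\ge\zeta^*+\phi$. This implies (A.2), and gives type (IV). In all cases $t\ge K$. The preceding proof applies with $\omega=1$, and type (I) does not arise. $\square$

**A.2. Lower bound in Theorem 4.1.** Most outliers will fit exactly the point to which the correction is to lead. A few atoms will fix the position of the MP-estimate.

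*Choice of constants.* Fix $r_*\in(K,2K)$ and $a_*\in(0,r_*)$ such that

$$K\sigma_*-a_*>r_*-K,\qquad\sigma_*=(1+r_*^2-a_*^2)^{1/2}.$$

Equality holds at $(r_*,a_*)=(2K,2K\sin^2\phi)$, and the left side decreases in $a_*$. Hence admissible pairs can approach this point.

Choose $\alpha^*$ and a unit vector $\lambda^*$ with $\|\alpha^*\|=r_*$ and $\alpha^{*\prime}\lambda^*=a_*$. Put $s_0=2a_*/(r_*K)$ and $K_\delta=\tan((1-\delta)\phi)$. Take $\delta\in(0,1/2)$ so small that

$$r_*-K_\delta<\min\{K_{2\delta},\ \ K_{2\delta}\sigma_*-a_*,\ \ r_*-K+s_0a_*/r_*\}.\tag{A.3}$$

Let $\delta'=\delta(p-1)/p$, and choose $\tau$ with

$$r_*-K_{\delta'}<\tau<r_*-K_\delta.$$

Put $\gamma=\alpha^*+\tau\lambda^*$. For $0\le s\le s_0$,

$$V(\alpha^*+s\lambda^*,-\alpha^*/r_*,\delta-1)\ge r_*+sa_*/r_*-K_\delta(1+s^2/2)\ge r_*-K_\delta>\tau.$$

We can therefore choose a basis of unit vectors $\mu_1,\dots,\mu_p$, all close to $-\alpha^*/r_*$, such that

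$$\min_lV(\alpha^*+s\lambda^*,\mu_l,\delta-1)>\tau\qquad(0\le s\le s_0).\tag{A.4}$$

Let $n_1,\dots,n_p$ be the dual basis.

*The contamination.* Let $H_1$ give mass $\delta/p$ to each point $(y,x)=(\alpha^{*\prime}n_i,n_i)$. The remaining mass $1-\delta$, which we call the *main part*, has the distribution of

$$x=\lambda^*+e^{AU}\xi,\qquad y=\gamma'x.$$

Here $U$ is uniform on $[0,1]$, and $\xi$ is an independent standard normal vector in the orthogonal complement of $\lambda^*$. All limits below are taken as $A\to\infty$.

If $w^\perp$ is the component of $w$ orthogonal to $\lambda^*$, then $w'x=w'\lambda^*+\|w^\perp\|e^{AU}Z$ with $Z$ standard normal. Hence $w'x\ne0$ almost surely for $w\neq0$, and the main part has the following properties.

(F1) If $w_A\to w$ and $w^\perp\ne0$, then $|w_A'x|\to\infty$ in probability.

(F2) For $0<c<c'$ and every $w$, $P(c\le|w'x-w'\lambda^*|\le c')\le A^{-1}\log(c'/c)$.

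LEMMA A.2. *We have $t(\alpha^*,\lambda^*)\ge\tau$. If $\lambda_A\to\lambda$ and $t(\alpha^*,\lambda_A)\to t\ge\tau$, then $(\lambda,t)=(\lambda^*,\tau)$.*

PROOF. At $(\alpha^*,\lambda^*)$ all slopes of the main part equal $\tau$. Thus $m(\tau)\ge1-2\delta$, and the first assertion follows from Lemma 2.1 and (A.3).

Suppose $(\lambda,t)\ne(\lambda^*,\tau)$. Choose $c\in(r_*-K_{\delta'},t)$, with $c>\tau$ if $\lambda=\lambda^*$. Note that $c>0$. A slope of the main part equals $\tau/\lambda_A'x$, so it is at least $c$ only if $\lambda_A'x\in[0,\tau/c]$.

The probability of this event tends to zero. For $\lambda\ne\pm\lambda^*$ this follows from (F1). For $\lambda=\pm\lambda^*$ it follows from (F2), since the limit of $\lambda_A'\lambda^*$ lies outside $[0,\tau/c]$.

Each atom has slope zero or has $\lambda_A'n_i=0$, and the latter cannot hold for all $i$. Therefore

$$m(c)\le-(1-\delta)-\delta/p+o(1)=-(1-\delta')+o(1).$$

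It follows that $V(\alpha^*,\lambda_A,m(c))\le r_*-K_{\delta'}+o(1)<c$. By Lemma 2.1, $t(\alpha^*,\lambda_A)<c$ for large $A$, which contradicts $c<t$. $\square$

LEMMA A.3. $\liminf_{A\to\infty}\inf_{\alpha\ne\alpha^*}C(\alpha)>\tau$.

PROOF. Otherwise, along a subsequence, there are $\alpha_A\ne\alpha^*$ with $\limsup C(\alpha_A)\le\tau$. They are bounded by (2.2), so we may assume $\alpha_A\to\alpha$. Put $w_A=\gamma-\alpha_A$. We obtain a contradiction in each of four cases.

*Case 1: $\alpha$ is not on the line $\{\alpha^*+s\lambda^*\}$.* Choose the sign so that $\pm\alpha'\lambda^*\le0$. Then $V(\alpha,\pm\lambda^*,1-2\delta)\ge K_{2\delta}>\tau$. Fix $c\in(\tau,K_{2\delta})$ and a small $\eta>0$. Let

$$\lambda_A=(\pm\lambda^*+\eta w_A)/N_A,$$

where $N_A$ is the norm of the numerator. The slopes of the main part are $N_Aw_A'x/(\pm1+\eta w_A'x)$. By (F1) they converge in probability to $\lim N_A/\eta$.

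For $\eta$ small, this limit and $\lim V(\alpha_A,\lambda_A,1-2\delta)$ both exceed $c$. Then $m(c)\ge1-2\delta-o(1)$, and Lemma 2.1 gives $C(\alpha_A)\ge c$ for large $A$.

*Case 2: $\alpha=\alpha^*+s\lambda^*$ with $s<0$.* Take $\lambda_A=w_A/\|w_A\|$, which tends to $\lambda^*$. All slopes of the main part equal $\|w_A\|$, which tends to $\tau-s>\tau$. Also,

$$V(\alpha,\lambda^*,1-2\delta)=K_{2\delta}\sigma_*-a_*-s>\tau.$$

Lemma 2.1 gives $\liminf C(\alpha_A)>\tau$.

*Case 3: $0\le s\le s_0$.* Fix $A$. Since $\alpha_A\ne\alpha^*$, some atom $i$ has a nonzero residual. Take $l\ne i$ and a direction proportional to $\mu_l+\eta\mu_i$. As $\eta\to0$ with the sign of that residual, the slope of atom $i$ tends to $+\infty$. The atoms other than $i$ and $l$ have $\lambda'x=0$.

So, for any fixed $c$ and small enough $|\eta|$,

$$m(c)\ge-(1-\delta)+\delta/p-\delta/p=\delta-1.$$

Lemma 2.1 yields $C(\alpha_A)\ge\min_lV(\alpha_A,\mu_l,\delta-1)$. By (A.4), the limit of the right side exceeds $\tau$.

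*Case 4: $s>s_0$.* By (2.2) and (A.3),

$$\liminf C(\alpha_A)\ge\|\alpha\|-K\ge r_*+sa_*/r_*-K>\tau.\qquad\square$$

END OF THE PROOF OF THEOREM 4.1. By Lemma A.2, $C(\alpha^*)\to\tau$. By Lemma A.3, $\alpha^*$ is then the unique minimizer of $C$ for large $A$, with a gap bounded away from zero.

Lemma A.2 also shows that all corrections at $\alpha^*$, including approximate ones with $t/C(\alpha^*)\to1$, converge to $(\lambda^*,\tau)$. Hence, for every rule for ties,

$$\|T_\omega\|^2\to r_*^2+2\omega\tau a_*+\omega^2\tau^2.$$

Let $\delta\to0$, so that $\tau\to r_*-K$. Then let $(r_*,a_*)\to(2K,2K\sin^2\phi)$. The right side tends to $K^2(4+4\omega\sin^2\phi+\omega^2)$. $\square$
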